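# On the width of set covering reformulations of PNS-problems and rectangles of Hamiltonian cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A process network synthesis (PNS) problem with nonnegative weights has a simple reformulation as a set covering problem, because the axiom that every operating unit must lead to a product need not be enforced. We determine what this axiom costs when $h$ prescribed units may have negative weights. We consider reformulations whose covering matrix is independent of the weights, each weight being added to the cost of one column. For process graphs of treewidth $k$, the least possible treewidth of the incidence graph of this matrix is $\Theta(k\log(2+\min\{k,h\}))$ in the worst case. The lower bound is unconditional and holds for matrices of any size.

The proof rests on an encoding of rectangles of Hamiltonian cycles, which has two further consequences. If every product of two sets $A,B$ of permutations of $n$ points is an $n$-cycle, then $|A||B|\le (n-1)!$. Hence the covering number of the matrix of Raz and Spieker is exactly $n!$. For interleaved products of $2s$ permutations of $h$ points, the corresponding covering number is $(h!)^s$ up to a factor $2^{O(hs)}$, for all $h$ and $s$.

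## 1 Introduction

The combinatorial model of PNS goes back to [4]. Blázsik and Imreh [1] identified its simplest subclass with set covering. Fülöp, Imreh and Friedler [5] gave a set covering reformulation for all problems with nonnegative weights and for circuit-free process graphs, and in [8] they proved that the two problems are equivalent in general. Such a reformulation is meant to make set covering methods applicable, so it matters how much of the structure of the network it preserves.

The obstacle is axiom (S3), which requires a path from every selected unit to a product. The conjunctive normal form (CNF) used in [5] does not imply it. This is harmless when useless units can be deleted at no loss, but not when some units are profitable, that is, have negative weight.

Here we determine the price of (S3), measuring structure by treewidth. Suppose that the process graph has treewidth $k$ and that $h$ prescribed units may be profitable. We consider reformulations in which the weights affect only the costs of the columns representing the units. Width $O(k\log(2+\min\{k,h\}))$ can always be reached with a matrix of polynomial size, and in the worst case no such reformulation does better, whatever its size. This is a bound on formulations, not on the running time of arbitrary algorithms.

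The lower bound leads to a problem of Raz and Spieker [11]. Their matrix has its rows and columns indexed by the permutations of $n$ points, and an entry is 1 if the product is an $n$-cycle. Its *covering number* is the least number of all-one submatrices covering its ones. The logarithm of this number is the nondeterministic communication complexity of the matrix. Raz and Spieker showed that the rank is $2^{O(n)}$, while the covering number is $2^{\Omega(n\log\log n)}$. Kluk and Nederlof [9] derived lower bounds for dynamic programming from this, and pointed to the gap up to the trivial bound $n!$. Recently, Zhang [12] settled the order of magnitude, $n\log n$, of the nondeterministic complexity of connectivity.

We prove that the trivial bound $n!$ is exact for every $n$. For PNS we need more, since with few profitable units only the circuits meeting a small set of vertices are forbidden. We therefore prove a bound for layered cycles, with sharp leading term, that holds for any size and any number of layers. It applies in particular to interleaved products, a form of problem studied by Gowers and Viola [6].

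Two standard ideas are borrowed. Bounding the width of an encoding by means of rectangles is a method from knowledge compilation [2, 10]. The local orderings in one case of our upper bound are those used by Hecher [7] for logic programs, where he also gave a conditional lower bound.

Section 2 contains the definitions. Section 3, which is independent of PNS, treats rectangles of Hamiltonian cycles. The lower bounds for PNS are proved in Section 4, and the matching reformulation is constructed in Section 5.

## 2 Notions and notations

A *structural model* $(P,R,O)$ consists of finite sets of products, raw materials and operating units, with $P\ne\emptyset$ and $P\cap R=\emptyset$. A unit is a pair $(\alpha,\beta)$ of nonempty finite sets of materials, its inputs and its outputs. The *process graph* has an arc to each unit from each of its inputs, and from each unit to each of its outputs.

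A set $o\subseteq O$ determines the subgraph $(m,o)$, where $m$ consists of the materials occurring in the units of $o$. We call $o$ a *solution-structure* if

(S1) $P\subseteq m$,

(S2) a material of $m$ belongs to $R$ if and only if it is an output of no unit of $o$,

(S3) from every unit of $o$ there is a directed path in $(m,o)$ to $P$.

Axiom (S4) of [5] holds by the choice of $m$. Throughout, a solution-structure is assumed to exist. For $w:O\to\mathbb R$, let $w(o)=\sum_{Y\in o}w(Y)$, and let $\mathrm{opt}(w)$ be the least weight of a solution-structure. Given $H\subseteq O$, we call $w$ *$H$-admissible* if it is nonnegative outside $H$.

Consider a 0-1 matrix with positive integer *base costs* on its columns, in which distinct columns are designated for the units of $O$. There may be any number of further columns. A *cover* is a set $z$ of columns having a 1 in every row. Let $o(z)$ be the set of units whose columns are in $z$, and let $F$ be the set of covers of minimum base cost. These data form a *reformulation of $(P,R,O)$ for $H$* if

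$$\min\{w(o(z)) : z\in F\}=\mathrm{opt}(w)\quad\text{for every $H$-admissible } w. \tag{1}$$

To obtain a single set covering problem, multiply the base costs by some $L>\sum_Y|w(Y)|$ and add $w(Y)$ to the cost of the column of $Y$. The optimal covers are then the minimizers in (1). The construction of [5] has this form, with all base costs equal to 1.

A *tree decomposition* of a graph assigns sets of vertices, called bags, to the nodes of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. Its width is the largest bag size minus one, and the *treewidth* of the graph is the least possible width. Directions of arcs are ignored.

The *width of a reformulation* is the treewidth of its incidence graph, in which a row is joined to the columns where it has a 1. Let $\omega(k,h)$ be the least number such that every model whose process graph has treewidth at most $k$ has, for every $H$ with $|H|\le h$, a reformulation of width at most $\omega(k,h)$.

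Finally, $S_n$ is the symmetric group, and $\log$ is taken to base 2.

## 3 Rectangles of Hamiltonian cycles

Let $U$ and $V$ be disjoint sets of size $n$. An *alternating tour* is a directed Hamiltonian cycle on $U\cup V$ that alternates between $U$ and $V$. Its arcs leaving $U$ are *red*, and those leaving $V$ are *blue*. A set $\mathcal T$ of alternating tours is a *rectangle* if the red arcs of any member and the blue arcs of any member together form a member of $\mathcal T$.

Fix a rectangle $\mathcal T$ with $n\ge2$, and a vertex $j\in V$. Let $U^-$ be the set of predecessors of $j$, and $U^+$ the set of successors of $j$, in the tours of $\mathcal T$. These sets are disjoint, since otherwise a member of $\mathcal T$ would contain a circuit of length 2.

If $x$ is adjacent to $j$ on $C\in\mathcal T$, let $C/x$ be the tour obtained by deleting $x$ and $j$ and closing the hole with one arc. Let $\mathcal T_x$ be the set of all tours $C/x$ arising in this way. It is a rectangle on $U\setminus\{x\}$ and $V\setminus\{j\}$. Indeed, the members of $\mathcal T$ in which $x$ is adjacent to $j$ form a rectangle, and the arcs of each colour in $C/x$ depend only on the arcs of that colour in $C$.

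Define a bipartite graph $\Gamma$ whose vertices are the pairs $(x,D)$ with $D\in\mathcal T_x$. We call $x$ the *label* of such a vertex. Every $C\in\mathcal T$ is an edge of $\Gamma$: if $C$ contains $x\to j\to y$, then this edge joins $(x,C/x)$ to $(y,C/y)$.

**Proposition 1.** *The graph $\Gamma$ is a forest, and the vertices of each component have distinct labels.*

*Proof.* The tours $C/x$ and $C/y$ induce the same cyclic order on $V\setminus\{j\}$. This order is therefore constant on a component of $\Gamma$. It has $n-1$ *gaps*, each of which we name after the vertex at its beginning. At a vertex $(x,D)$, every gap is occupied by one element of $U\setminus\{x\}$.

The *gap of the edge* $C$ is the gap in which $j$ lies on $C$. Traversing this edge exchanges the label with the occupant of its gap and changes nothing else.

An edge is determined by one endpoint $(x,D)$ and its gap. If $x\in U^-$, we insert $x,j$ just before the occupant of the gap. If $x\in U^+$, we insert $j,x$ just after it. Hence distinct edges with a common endpoint have distinct gaps.

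Let $C$ contain $v\to x\to j\to y\to v'$, so that its gap is $v$. Let $C'\neq C$ be an edge at $(x,C/x)$ with gap $p$, and let $C''\ne C$ be an edge at $(y,C/y)$ with gap $q$. We claim that

$$v,\ q,\ p\quad\text{are distinct and occur in this cyclic order.} \tag{2}$$

The tour $C'$ contains the blue arc $p\to x$, and its blue arcs leaving vertices other than $v,j,p$ are those of $C$. The tour $C''$ contains the red arc $x\to v'$, and its red arcs leaving vertices other than $x$, $y$ and the occupant of $q$ are those of $C$.

Let $C^*\in\mathcal T$ consist of the red arcs of $C''$ and the blue arcs of $C'$. If (2) fails, then, starting from $v'$, we meet the gap $p$ no later than the gap $q$. The path of $C$ from $v'$ to the vertex $p$ is then contained in $C^*$. Together with $p\to x\to v'$, it forms a circuit of $C^*$ that misses $j$. This contradiction proves (2).

Now take a walk in $\Gamma$ whose consecutive edges are distinct, and let their gaps be $s_1,\dots,s_r$. The labels along the walk alternate between $U^-$ and $U^+$. By (2), each triple $(s_i,s_{i+1},s_{i+2})$ consists of distinct gaps, and the cyclic orientations of successive triples are opposite. In other words, $s_i$ and $s_{i+3}$ lie in different open intervals of the cyclic order bounded by $s_{i+1}$ and $s_{i+2}$.

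Let $I_i$ be the open interval bounded by $s_i$ and $s_{i+1}$ that contains $s_{i+2}$. We have just seen that $I_{i+1}$ does not contain $s_i$, so $I_{i+1}\subseteq I_i$. Consequently $s_l\in I_i$ for all $l\ge i+2$, whereas $s_i\notin I_i$. Thus all the gaps $s_1,\dots,s_r$ are distinct.

The labels along the walk are therefore the initial label followed by the initial occupants of $s_1,\dots,s_r$. These are distinct elements of $U$, and both assertions follow. $\square$

**Proposition 2.** *Every rectangle of alternating tours on $n+n$ vertices has at most $(n-1)!$ members.*

*Proof.* This is clear for $n=1$. For $n\ge2$, the graph $\Gamma$ has $\sum_x|\mathcal T_x|\le n\,(n-2)!$ vertices by induction. By Proposition 1, each component is a tree on at most $n$ vertices. Hence the number $|\mathcal T|$ of edges is at most $(1-1/n)\,n\,(n-2)!=(n-1)!$. $\square$

**Corollary 1.** *If $A,B\subseteq S_n$ and $ab$ is an $n$-cycle for all $a\in A$ and $b\in B$, then $|A||B|\le(n-1)!$. The covering number of the matrix of Raz and Spieker is exactly $n!$.*

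*Proof.* Use $a$ for the red arcs and $b$ for the blue arcs. Then $A\times B$ becomes a rectangle. The matrix has $n!\,(n-1)!$ ones, so at least $n!$ all-one submatrices are needed, and its rows provide a cover of this size. $\square$

The forest also gives an encoding of the tours of a rectangle by single bijections. The locality of this encoding will be essential.

**Proposition 3.** *Let $\mathcal T$ be a rectangle, and let $\prec$ be a linear order of $V$. One can assign distinct bijections $\varphi_C:V\to U$ to the tours $C\in\mathcal T$ so that the following holds. For every $j\in V$, one of the two portions of $C$ between $j$ and $\varphi_C(j)$ contains no vertex $j'\in V$ with $j'\succ j$.*

*Proof.* The case $n=1$ is clear. Otherwise, form $\Gamma$ for the first vertex $j$ of the order, and choose a root in each component. Assign to each edge $C$ its endpoint $(x,C/x)$ that is farther from the root. This assignment is injective.

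By induction applied to $\mathcal T_x$, the tour $C/x$ has a code. Extend this code by $j\mapsto x$ to obtain $\varphi_C$. Then $\varphi_C$ determines $x$, hence $C/x$, and hence $C$.

The required property holds at $j$, since $x$ is adjacent to $j$. It persists at the other vertices, because the only vertex of $V$ that is reinserted is the first one. $\square$

Let $N=ht$ vertices be divided into $t\ge2$ layers $W_0,\dots,W_{t-1}$ of size $h$. A *layered tour* is a directed Hamiltonian cycle each of whose arcs goes from some $W_i$ to $W_{i+1}$, with indices modulo $t$. There are $(h!)^t/h$ layered tours. Suppose now that the possible arcs are coloured red and blue in an arbitrary way.

**Proposition 4.** *Let $\mathcal C$ be a set of layered tours, each consisting of $n\ge1$ maximal red paths and $n$ maximal blue paths. Suppose that, for all $C,C'\in\mathcal C$, the red arcs of $C$ and the blue arcs of $C'$ form a Hamiltonian cycle. Then*

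$$|\mathcal C|\le 200^N h^{N-n}.$$

*Proof.* All indegrees and outdegrees in these cycles equal 1. Hence all members of $\mathcal C$ have the same set of tails of red arcs and the same set of heads of red arcs. In particular, the set $U$ of vertices where red paths begin and the set $V$ of vertices where they end do not depend on the member.

Replace each maximal monochromatic path by one arc. Combining the resulting red parts and blue parts in all possible ways gives a rectangle on $U\cup V$.

Fix an order $\prec$ of $V$. For $C\in\mathcal C$, let $\varphi$ be the code given by Proposition 3 to the shortened tour. For $j\in V$, let $d_j\ne0$ be the signed length, measured on $C$, of the portion from $j$ to $\varphi(j)$ specified there. The tour $C$ is determined by the following data:

1. the vector $(d_j)_{j\in V}$;
2. for each $j\in V$, the position of $\varphi(j)$ within its layer;
3. the set of the $N-2n$ vertices whose successors are outside $U\cup V$;
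4. the position of each of these successors within its layer.

Indeed, $d_j$ determines the layer of $\varphi(j)$. Items 1 and 2 therefore give $\varphi$, and hence the end of the monochromatic path starting at each vertex of $U\cup V$. Items 3 and 4 give the interiors of these paths.

There are at most $2^Nh^{N-n}$ choices for items 2–4. Since $\sum_{d\ne0}d^{-2}=\pi^2/3$, it follows that

$$\sum_{C\in\mathcal C}\ \prod_{j\in V}d_j^{-2}\le(\pi^2/3)^n\,2^Nh^{N-n}. \tag{3}$$

Now choose $\prec$ uniformly at random, and fix $C$. For $1\le i\le n$, let $\ell(j,i)$ be the distance along $C$ from $j$ to the $i$-th next vertex of $V$. Then $\sum_j\ell(j,i)=iN$. Let $i_j$ be the least $i$ for which this vertex is later than $j$ in $\prec$, and put $i_j=n$ if $j$ is the last vertex of the order.

For every $j$ we have $\Pr(i_j>i)=1/(i+1)$ when $1\le i<n$. Thus the distribution of $i_j$ does not depend on $j$, and

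$$\mathbb E\ln i_j=\sum_{i=1}^{n-1}\frac{\ln(1+1/i)}{i+1}\le\sum_{i\ge1}\frac1{i(i+1)}=1 .$$

By the concavity of the logarithm,

$$\sum_j\mathbb E\ln\ell(j,i_j)\le n\bigl(1+\ln(N/n)\bigr)\le N .$$

The same estimate holds in the backward direction. By Proposition 3, $|d_j|$ is at most $\ell(j,i_j)$ or at most its backward counterpart. Hence $\sum_j\mathbb E\ln|d_j|\le2N$, and Jensen's inequality gives $\mathbb E\prod_jd_j^{-2}\ge e^{-4N}$.

Take expectations in (3). The statement follows from $n\le N/2$ and $2e^4\pi/\sqrt3<200$. $\square$

**Corollary 2.** *Let $h,s\ge1$ and $A,B\subseteq S_h^s$. If $a_1b_1a_2b_2\cdots a_sb_s$ is an $h$-cycle for all $a\in A$ and $b\in B$, then*

$$|A||B|\le2^{17hs}(h!)^s.$$

*The matrix indexed by $S_h^s\times S_h^s$ that records whether this product is an $h$-cycle has covering number between $2^{-18hs}(h!)^s$ and $(h!)^s$.*

*Proof.* Place the permutations between $2s$ cyclically arranged layers, colouring the $a_i$ red and the $b_i$ blue. Apply Proposition 4 with $N=2hs$ and $n=hs$, and use $h^h\le e^hh!$ and $200^2e<2^{17}$. The matrix has $(h!)^{2s}/h$ ones and $(h!)^s$ rows, which gives the second statement. $\square$

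## 4 PNS-problems with profitable units

We first extract two properties of an arbitrary reformulation.

**Proposition 5.** *Every reformulation for $H$ has the following properties.*

(a) *If $z\in F$ and $H\subseteq o(z)$, then there is a solution-structure $o$ with $H\subseteq o\subseteq o(z)$.*

(b) *If $o$ is minimal under inclusion among the solution-structures containing $H$, then $o=o(z)$ for some $z\in F$.*

*Proof.* For $H\subseteq Q\subseteq O$, give weight $-1$ to the units of $H$, weight $0$ to those of $Q\setminus H$, and weight $1$ to the others. Every set of units has weight at least $-|H|$, with equality exactly when it lies between $H$ and $Q$.

Thus (1) with $Q=o(z)$ gives (a). With $Q=o$, it gives $z\in F$ such that $H\subseteq o(z)\subseteq o$. By (a) and minimality, $o(z)=o$. $\square$

**Proposition 6.** *Consider a reformulation of width $\omega$, and let $Z\subseteq O$ with $|Z|\ge2$. The units can be coloured red and blue, and $F$ can be divided into at most $2^{\omega+1}$ classes, so that:*

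(a) *each colour occurs on at most two thirds of $Z$;*

(b) *if $z,z'$ are in the same class, then the red units of $o(z)$ and the blue units of $o(z')$ together form $o(z'')$ for some $z''\in F$.*

*Proof.* We use the standard separator property of treewidth (see [3, Chapter 7]). The vertices of the incidence graph have a partition $K_1,K_0,K_2$ such that $|K_0|\le\omega+1$, no edge joins $K_1$ to $K_2$, and each of $K_1,K_2$ contains at most two thirds of the columns of $Z$. Colour the units with columns in $K_1$ red and those with columns in $K_2$ blue. Distribute those with columns in $K_0$ so that (a) holds.

Classify $z\in F$ by one bit for each vertex of $K_0$. For a column, record whether it belongs to $z$. For a row, record whether it is covered by a column of $z\cap K_1$.

Let $z,z'$ be in the same class, and let $z''$ agree with $z$ on $K_1\cup K_0$ and with $z'$ on $K_2$. The rows in $K_1$ are covered as in $z$, and those in $K_2$ as in $z'$. A row in $K_0$ is either covered by $z\cap K_1$, or is covered by a column of $z'$ outside $K_1$. Hence $z''$ is a cover.

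So is the set obtained by exchanging the roles of $z$ and $z'$. The base costs of these two covers add up to twice the minimum, so $z''\in F$. $\square$

A linear lower bound holds even without profitable units.

**Proposition 7.** *For every even $N\ge50$, there is a model whose process graph has treewidth at most $N$ and whose reformulations for $H=\emptyset$ all have width at least $N/25-1$.*

*Proof.* Take products $x_1,\dots,x_N$, one raw material $r$, and the units $(\{r\},\{x_i,x_j\})$ for $i<j$. One bag containing all materials, with a leaf bag for each unit, gives the treewidth bound. The solution-structures are the edge covers of the complete graph on $P$, and perfect matchings are minimal ones.

Apply Proposition 6 with $Z=O$, and represent each perfect matching by a member of $F$ using Proposition 5(b). If two representatives are in the same class, then the red edges of either matching and the blue edges of the other cover $P$, by Proposition 5(a). So the red edges of the two matchings cover the same set of vertices.

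Choose disjoint 4-element subsets of $P$ containing edges of both colours for as long as possible. If $q\ge4$ vertices remain, they span edges of one colour only. In all cases $q(q-1)\le\frac23N(N-1)$, so $q\le0.82N+1$. At least $N/25$ subsets have therefore been chosen.

In each chosen subset, two of the three perfect matchings have different red-covered sets. Otherwise, the subset would be monochromatic, or one edge would belong to all three matchings. Choosing independently in these subsets, and matching the remaining vertices in a fixed way, we obtain at least $2^{N/25}$ classes. $\square$

**Proposition 8.** *Let $h\ge5$, $t\ge20$ and $N=ht$. There is a model whose process graph has treewidth at most $N+1$, with a set $H$ of $h$ units, such that every reformulation for $H$ has width at least*

$$\frac N{25}\log h-12N .$$

*Proof.* Take materials $x_1,\dots,x_N$, a raw material $r$, and a product $p$. Represent each arc $(i,j)$ of the complete digraph on $\{1,\dots,N\}$ by a unit: $(\{x_i\},\{x_j\})$ if $j\ne1$, and $(\{x_i\},\{p\})$ if $j=1$. The remaining units are

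$$H=\{(\{r\},\{x_i\}):1\le i\le h\}.$$

Call the vertices $1,\dots,h$ *terminals*. The treewidth bound follows as in Proposition 7.

If $C$ is a Hamiltonian cycle, then $H\cup C$ is a solution-structure. It is minimal among those containing $H$, because its only path from $x_1$ to $p$ uses every arc of $C$. Given a reformulation of width $\omega$, Proposition 5(b) therefore provides $z_C\in F$ with $o(z_C)=H\cup C$.

Let $Z$ be the set of arcs joining the $\nu=N-h$ non-terminals, and apply Proposition 6. For a Hamiltonian cycle $C$, let $2n(C)$ be the number of its colour changes.

Choose $C$ uniformly among the Hamiltonian cycles on which every $t$-th vertex is a terminal. Such a cycle contains $h(t-4)\ge0.8N$ windows of four consecutive non-terminals. The first and third arcs of a window form a uniformly random pair of vertex-disjoint arcs of $Z$.

Two independent random arcs of $Z$ have different colours with probability at least $4/9$, and share a vertex with probability at most $4/\nu$. As $\nu\ge95$, the first and third arcs of a window have different colours with probability at least $0.4$. In that case, the colour changes at one of the two inner vertices of the window. Every vertex is an inner vertex of at most two windows, so

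$$4\,\mathbb E\,n(C)\ge0.32N .$$

Since $n(C)\le N/2$, we have $n(C)\ge N/25$ with probability at least $0.08>1/13$.

Each of these cycles determines a division into layers: $W_0$ is the set of terminals, and $W_i$ consists of the vertices lying $i$ steps after a terminal. Given the layers, $C$ is a uniformly random layered tour. We can therefore fix the layers so that at least $(h!)^t/(13h)$ layered tours satisfy $n(C)\ge N/25$.

Group these tours according to the class of $z_C$, the set of tails of red arcs, and the set of heads of red arcs. There are at most $2^{\omega+1}4^N$ groups, and $n(C)$ is constant on each.

Let $C,C'$ be in one group, and let $C''$ consist of the red arcs of $C$ and the blue arcs of $C'$. All indegrees and outdegrees in $C''$ equal 1, so $C''$ is a union of disjoint circuits. Each circuit passes through all layers, and hence contains a terminal.

By Propositions 6(b) and 5(a), the set $H\cup C''$ contains a solution-structure that includes $H$. Applying (S3) to the units of $H$, we see that every terminal lies on the circuit through vertex 1. Hence $C''$ is Hamiltonian.

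Proposition 4 now applies to every group. Using $h!\ge(h/e)^h$, we obtain

$$2^{\omega+1}\,4^N\,200^N\,h^{24N/25}\ \ge\ \frac{(h/e)^N}{13h}.$$

The statement follows from $\log(800e)<11.1$ and $\log(26h)\le0.9N$. $\square$

## 5 Reformulation as a set covering problem of optimal width

The construction in this section enforces (S3) only for the profitable units. The other useless units are deleted afterwards, as in Propositions 5 and 6 of [5].

**Proposition 9.** *Given a model, a set $H$ of $h$ units, and a tree decomposition of width $k$ of the process graph, a reformulation for $H$ of width $O(k\log(2+\min\{k,h\}))$ can be constructed in polynomial time.*

*Proof.* By duplicating nodes, we may assume that the tree is rooted and binary, and that each arc is assigned to a separate node whose bag contains both its ends. We first construct a CNF. It has the following variables:

- $u_Y$ for each unit $Y$, meaning that $Y$ is selected;
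- $y_X$ for each material $X$, meaning that $X$ is produced;
- $a_v$ for each vertex $v$, meaning that $v$ is active;
- $b_e$ for each arc $e$, meaning that $e$ is marked.

We impose two groups of clauses.

(B1) Every product is produced. No selected unit has an output in $R$. Every input outside $R$ of a selected unit is produced. Every produced material is an output of a selected unit.

(B2) Selected units of $H$ are active, and active units are selected. Both ends of a marked arc are active. Every active vertex outside $P$ is left by a marked arc.

A third group ensures that a walk along marked arcs, starting in $H$, cannot repeat a vertex. It has two versions.

(B3), *for $h\le k$.* Each vertex has a level in $\{0,\dots,2h\}$, written in binary, and a bit telling whether it is a *junction*. The units of $H$ are junctions. Along a marked arc, the level strictly decreases if the head is a junction, and stays the same otherwise. A vertex that is not a junction is entered by at most one marked arc.

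To express the last condition, introduce one bit for each node and each vertex $v$ of its bag. If $v$ is not a junction, this bit must equal the integer sum of the corresponding bits at the children, plus $b_e$ if the arc $e$ assigned to the node enters $v$.

Suppose that a marked walk starting in $H$ repeats a vertex, and consider the first repetition. The level is constant on the resulting circuit, so this circuit contains no junction. The repeated vertex is thus not the starting vertex, and it is entered by two different marked arcs. This is impossible.

(B3), *for $h>k$.* At each node, the vertices of the bag receive distinct ranks in $\{0,\dots,k\}$, written in binary. Adjacent nodes order their common vertices in the same way. A marked arc descends in rank at its assigned node.

Join two vertices when they share a bag, and orient this edge according to their ranks. The orientation is well defined, since the nodes containing both vertices form a subtree. The graph is chordal, so a shortest directed circuit would be a triangle. A triangle lies in one bag, where the ranks exclude it. Hence there is no marked circuit.

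*Every solution-structure $o$ extends to a satisfying assignment.* Declare the outputs of its units produced, so that (B1) holds. At each vertex of $(m,o)$ outside $P$ from which $P$ is reachable, fix an arc beginning a shortest path to $P$ in $(m,o)$. Follow these arcs from the units of $H\cap o$, marking the arcs and activating the vertices that are met. This gives (B2).

The marked arcs form a forest directed towards $P$, with all leaves in $H$. For $h>k$, take the ranks from a linear order in which the marked arcs descend. For $h\le k$, let the junctions be the units of $H$ and the vertices entered by at least two marked arcs. There are at most $2h$ of them. Let the level of a vertex be the number of junctions strictly after it on its marked path.

*Every satisfying assignment yields a solution-structure of no larger weight.* Let $o$ be the set of selected units, and let $\bar o$ consist of those from which $P$ is reachable in $(m,o)$. By (B2) and (B3), we have $H\cap o\subseteq\bar o$. Hence $w(\bar o)\le w(o)$ for every $H$-admissible $w$.

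A selected unit that outputs a product, or an input of a unit of $\bar o$, belongs to $\bar o$. Thus (B1) gives (S1) and (S2) for $\bar o$. A path to $P$ in $(m,o)$ uses only units of $\bar o$, which gives (S3). It follows that the least weight of a satisfying assignment is $\mathrm{opt}(w)$.

*Size and width.* The last condition of (B1) and the last condition of (B2) give at most two long clauses for each vertex. Every other condition involves $O(\log(2+\min\{k,h\}))$ variables, and can be written with polynomially many clauses.

At each node, form a new bag containing the variables and long clauses of the vertices of the old bag, the variables belonging to the node and its children, and the variable of its assigned arc. Each long clause then shares a bag with each of its variables. Every other clause has all its variables in one bag, and we attach a copy of that bag containing the clause as well. This is a tree decomposition of the variable-clause incidence graph with the stated width.

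Finally, apply the conversion of [5, Section 5]. Replace each variable $\xi$ by two columns $\xi^+,\xi^-$ of base cost 1, and add a row covered by just these two columns. Turn each clause into the row covered by its literals. Since the CNF is satisfiable, the covers of minimum base cost are exactly its satisfying assignments. Designating $u_Y^+$ for $Y$ gives (1), and the bag sizes increase by a factor of at most 3. $\square$

Combining the constructions, we obtain the main result.

**Theorem.** *There are absolute constants $c_1,c_2>0$ and $k_0$ such that, for all $k\ge k_0$ and all $h\ge0$,*

$$c_1\,k\log(2+\min\{k,h\})\ \le\ \omega(k,h)\ \le\ c_2\,k\log(2+\min\{k,h\}).$$

*Proof.* The upper bound is Proposition 9. For the lower bound, put $g=\min\{h,\lfloor(k-1)/20\rfloor\}$.

If $g\ge2^{600}$, apply Proposition 8 with $g$ profitable units and $t=\lfloor(k-1)/g\rfloor$. Then $(k-1)/2\le N\le k-1$, and the width is at least $(N/50)\log g$, which has the required order.

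Otherwise, $\min\{k,h\}$ is bounded by an absolute constant, and Proposition 7 with the largest even $N\le k$ suffices. $\square$

If the process graph has no circuit, (B3) can be omitted, and width $O(k)$ is obtained for every $H$. The logarithmic factor therefore arises only when circuits and negative weights occur together, which is the case left aside in [5].

## References

[1] Z. Blázsik and B. Imreh, A Note on Connection between PNS and Set Covering Problems, *Acta Cybernetica*, **12**, 1996, 309-312.

[2] S. Bova, F. Capelli, S. Mengel and F. Slivovsky, Knowledge Compilation Meets Communication Complexity, *Proceedings of IJCAI*, 2016, 1008-1014.

[3] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh, *Parameterized Algorithms*, Springer, 2015.

[4] F. Friedler, K. Tarjan, Y. W. Huang and L. T. Fan, Graph-Theoretic Approach to Process Synthesis: Axioms and Theorems, *Chem. Eng. Sci.*, **47**(8), 1992, 1973-1988.

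[5] J. Fülöp, B. Imreh and F. Friedler, On the Reformulation of Some Classes of PNS-Problems as Set Covering Problems, *Acta Cybernetica*, **13**, 1998.

[6] W. T. Gowers and E. Viola, Interleaved Group Products, *SIAM J. Comput.*, **48**(2), 2019, 554-580.

[7] M. Hecher, Treewidth-Aware Reductions of Normal ASP to SAT: Is Normal ASP Harder than SAT after All?, *Artificial Intelligence*, **304**, 2022, 103651.

[8] B. Imreh, J. Fülöp and F. Friedler, A Note on the Equivalence of the Set Covering and Process Network Synthesis Problems, *Acta Cybernetica*, **14**, 2000, 497-501.

[9] K. Kluk and J. Nederlof, Lower Bounds on Pure Dynamic Programming for Connectivity Problems on Graphs of Bounded Path-Width, arXiv:2512.23121, 2025.

[10] S. Mengel and R. Wallon, Graph Width Measures for CNF-Encodings with Auxiliary Variables, *J. Artificial Intelligence Research*, **67**, 2020, 409-436.

[11] R. Raz and B. Spieker, On the "Log Rank"-Conjecture in Communication Complexity, *Combinatorica*, **15**(4), 1995, 567-588.

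[12] Z. Zhang, Settling Nondeterministic Communication Complexity of Graph Connectivity, arXiv:2610.32346, 2026.
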